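\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm, algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ls}{\mathcal{L}^*}
\renewcommand{\O}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\e}{\varepsilon}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\wh}[1]{\widehat{#1}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\lmax}{\ell_{\max}}

\title{A Short Proof that Stateful Performative Gradient Descent Converges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In stateful performative prediction, the data distribution adjusts to a deployed model over many time steps, and the learner wants a model whose loss is small once the adjustment is complete. Izzo, Ying and Zou proposed Stateful PerfGD for this task. They showed that in $T$ deployments, with the distribution parameters observed up to error $\e$, it reaches a point where the squared gradient of the long-term loss is $\tO(T^{-1/5}+\e^{1/5})$. Their proof rests on a long analysis of a random matrix built from the optimization trajectory. We give an elementary proof of about two pages. The main observation is that a single increment of the trajectory, conditioned on the history two steps earlier, is a nondegenerate Gaussian up to a small error. The argument also improves the bound to $\tO(T^{-1/2}+\e^{1/2})$ for the same algorithm.
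\end{abstract}

\section{INTRODUCTION}
A model that is used to make decisions about people tends to change the data on which it is later evaluated. \citet{Perdomo2020} call this performativity. The change is seldom instantaneous. When a city revises its parking prices, for instance, drivers need time to alter their habits, and the occupancy on a given day reflects earlier prices as well as current ones \citep{Ray2022}. The natural objective is then the \emph{long-term} loss, which a model would incur if it stayed in place until the population settled.

\citet{Izzo2021b} introduced Stateful Performative Gradient Descent (Stateful PerfGD) to minimize this loss without waiting. The method fits a linear model of the population dynamics to its own recent trajectory, and takes a perturbed step along the long-term gradient which that model predicts. Their main theorem says that the method finds an approximate critical point. The hard part is to show that the recent trajectory moves enough in every direction for the fit to be accurate.

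\subsection{Our Contributions}
We give a short proof of that theorem, and improve its exponent from $1/5$ to $1/2$. The original proof has eighteen lemmas. Ours has three, and apart from calculus and elementary probability it uses only the standard bound on the size of a net of the sphere. The savings come from two places.

First, we work with one increment of the trajectory at a time. \citet{Izzo2021b} expand the whole estimation window in terms of all the perturbations inside it. They control the remainders by coupled recursions, and treat the resulting correlated Gaussian matrix with a case analysis, a determinant bound for intermediate singular values, interlacing, Anderson's inequality and norm concentration. None of this is needed here. Each direction requires just one increment with a large component along it, and every second step supplies one with probability at least $1/5$.

Second, we compare the fitted model directly with the linearization of the dynamics at the current equilibrium. Observation errors and nonlinearity then form a single regression residual. This removes the perturbation theory for pseudoinverses and all estimates on derivatives of the iterated dynamics.

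One assumption in \citet{Izzo2021b} is displayed with a misprinted index. We use it in the form in which their proof uses it, and show that the correction is necessary (see Section~\ref{sec: theory}).

\subsection{Related Work}
The stateful model is due to \citet{Brown2022}. They and \citet{Li2022} study convergence to stable points, which need not be critical points of the long-term loss. For the stateless problem, \citet{Izzo2021a} estimate the performative gradient from past iterates, while \citet{Hamaguchi2026} use additional deployments to form finite differences.

The closest work is \citet{Izzo2021b}, which contains the only other proof of the theorem that we know of. We keep its overall plan: induct on the accuracy of the gradient estimates, show that the state follows its equilibrium, bound a least singular value with the help of a net, and finish with inexact gradient descent. Later work on the long-term loss analyzes other algorithms. \citet{Ray2022} treat strongly convex problems with geometrically decaying dynamics, and \citet{He2025} build a gradient method on the steady-state sensitivity of contracting dynamics. \citet{Liu2023} obtain the rate $\tO(T^{-1/3})$ for a derivative-free method. That method sees one sample per deployment, so its rate is not directly comparable with ours.

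In control theory, the property we need is called persistence of excitation, and injecting noise to obtain it is standard; see \citet{Picallo2021} for its use in feedback optimization. Our Lemma~\ref{lem: small ball} is an elementary form of the martingale small-ball method of \citet{Simchowitz2018}, which builds on \citet{Mendelson2014}. The idea of combining conditional anti-concentration with a net comes from there. Our part is the two-step approximation that makes it apply to Stateful PerfGD, where the dynamics are nonlinear and the state has no noise of its own.

\section{PROBLEM SETUP} \label{sec: setup}
We work in the setting of \citet{Izzo2021b}. At time $t=1,2,\ldots$ the learner deploys $\theta_t\in\R^d$, and the state of the population becomes
\[
\mu_t=m(\theta_t,\mu_{t-1})\in\R^d,
\]
where $m$ is unknown. The data then have density $p(\cdot\,;\mu_t)$, that of $\N(\mu_t,\Sigma)$ for a fixed nondegenerate $\Sigma$, and the learner receives an estimate $\hmu_t$ of $\mu_t$. The map $m(\theta,\cdot)$ will be a contraction, and we write $\mu^*(\theta)$ for its fixed point. Given a loss $\ell$, set
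\[
F(\theta,\mu)=\int \ell(z;\theta)\,p(z;\mu)\,dz,\qquad \Ls(\theta)=F(\theta,\mu^*(\theta)).
\]
The learner knows $F$ and wants to minimize the long-term loss $\Ls$.

We write $\partial_1m$ and $\partial_2m$ for the Jacobians of $m$ in $\theta$ and in $\mu$. Norms are Euclidean or operator norms, $\smin$ is the least singular value, and $\dagger$ denotes the pseudoinverse.

\subsection{Why is the Trajectory Hard to Learn From?}
To estimate both Jacobians, the inputs $(\theta_t,\mu_{t-1})$ of $m$ must vary in all $2d$ directions. The learner can add noise only to $\theta_t$. That noise reaches the second input one step later. By then the learner has reacted to it, and the reaction could move the two inputs in lockstep. We rule this out by noting that accurate estimates of a smooth gradient hardly change in one step, so the reaction is small compared with the noise.

\section{STATEFUL PERFGD}
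Algorithm~\ref{alg: spgd} restates the method of \citet{Izzo2021b}. Let $\psi_t=(\theta_t,\hmu_{t-1})\in\R^{2d}$ be the observed input of $m$ at time $t$. For $d\times d$ matrices $P$ and $Q$ with $I-Q$ invertible, define
\[
\Phi(\theta,\mu,[P,Q])=\nabla_\theta F(\theta,\mu)+\big((I-Q)^{-1}P\big)^\top\nabla_\mu F(\theta,\mu).
\]
This is the long-term gradient predicted by taking $\mu$ to be the equilibrium and $[P,Q]$ to be the Jacobian of $m$.

\begin{algorithm}[h!]
\caption{Stateful PerfGD \citep{Izzo2021b}} \label{alg: spgd}
\begin{algorithmic}
\Require Window length $H$, learning rate $\eta$, perturbation size $\sigma$
\For{$t=1,\ldots,T$}
\State Deploy $\theta_t$ and observe $\hmu_t$
\If{$t<2H$}
\State $u_t\gets0$ \Comment{initialization}
\Else
\State $\Delta\psi\gets[\psi_s-\psi_t]_{s=t-H}^{t-1}\in\R^{2d\times H}$, \quad $\Delta\mu\gets[\hmu_s-\hmu_t]_{s=t-H}^{t-1}\in\R^{d\times H}$
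\State $\wh M_t\gets(\Delta\mu)(\Delta\psi)^\dagger$
\State $u_t\gets\Phi(\theta_t,\hmu_t,\wh M_t)$ \Comment{estimate of $\nabla\Ls(\theta_t)$}
\EndIf
\State $\theta_{t+1}\gets\theta_t-\eta(u_t+g_t)$, with a fresh $g_t\sim\N(0,\sigma^2I)$
\EndFor
\end{algorithmic}
\end{algorithm}

As in the original proof, the initialization consists of logarithmically many steps of pure noise. We end it at time $2H$, so that the initial state is forgotten and the window is full. To have the iterates defined on every outcome, put $u_t=0$ if the inverse in $\Phi$ does not exist. This never happens on the event we analyze.

Let $\F_t$ be the history just before $g_t$ is drawn. Thus $\theta_t,\mu_t,\hmu_t,u_t$ and $g_1,\ldots,g_{t-1}$ are $\F_t$-measurable, and $g_t$ is independent of $\F_t$.

\section{THEORETICAL GUARANTEES} \label{sec: theory}
We assume that the following hold for all $\theta$, $\mu$, $z$ and $t$.
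\begin{enumerate}
\item $\|\partial_1m(\theta,\mu)\|\le B$. \label{a: lip}
\item $\|\partial_2m(\theta,\mu)\|\le\delta<1$. \label{a: contraction}
\item $\smin(\partial_1m(\theta,\mu))\ge\alpha>0$, where without loss of generality $\alpha\le1$. \label{a: smin}
\item $|\ell(z;\theta)|\le\lmax$ and $\|\nabla_\theta\ell(z;\theta)\|\le\lmax$. \label{a: loss}
\item $\|\nabla^2m\|\le C$ and $\|\nabla^2\Ls\|\le L$. \label{a: smooth}
\item $\|\mu_1-\mu_0\|\le D$. \label{a: start}
\item $\|\hmu_t-\mu_t\|\le\e$. \label{a: error}
\end{enumerate}
These are the assumptions used by \citet{Izzo2021b}, except that Assumption~\ref{a: start} is weaker than their bound on the diameter of the whole state space. Their displayed list has $\partial_2m$ in Assumption~\ref{a: smin}, but this is a misprint. Their explanation of the assumption concerns the effect of $\theta$ on $\mu$, and their proof takes the bound for both Jacobians and applies it to $\partial_1m$. Appendix~\ref{app: index} shows that the theorem is false if the bound is imposed on $\partial_2m$ alone.

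The constants in $\O(\cdot)$ depend only on the \emph{problem constants} $d,\Sigma,B,\delta,\alpha,\lmax,C,L,D$. The notation $\tO(\cdot)$ also hides powers of $\log(2T/\gamma)$.

\begin{theorem} \label{thm: main}
There is a number $K$, depending only on the problem constants, with the following property. Let $T\ge1$, $\e\ge0$ and $\gamma\in(0,1)$, and set
\[
\rho=\max\{1/T,\,\e\},\qquad H=\lceil2K\log(2T/\gamma)\rceil,\qquad \sigma_0=(2KH^{5/2})^{1/2}\rho^{1/4}.
\]
For every $\eta\in[\rho^{1/2},2\rho^{1/2}]$ and $\sigma\in[\sigma_0,2\sigma_0]$, with probability at least $1-\gamma$, Algorithm~\ref{alg: spgd} achieves
\[
\min_{1\le t\le T}\|\nabla\Ls(\theta_t)\|^2=\O\Big(\log^{7/2}(2T/\gamma)\,\big(T^{-1/2}+\e^{1/2}\big)\Big).
\]
In particular, the minimum is $\tO(T^{-1/5}+\e^{1/5})$.
\end{theorem}

The last sentence is Theorem~1 of \citet{Izzo2021b}. The proof works for all parameters satisfying
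\begin{equation} \label{eq: params}
\e\le\eta^2,\qquad H\ge K\log\frac{T}{\gamma\eta},\qquad KH^{5/2}\eta\le\sigma^2\le\frac1H.
\end{equation}
It begins with the fact that the gradient formula is exact at equilibrium and stable near it.

\begin{lemma} \label{lem: plug in}
Let $M(\theta)=[\partial_1m,\partial_2m]$, evaluated at $(\theta,\mu^*(\theta))$. Then $\|\nabla\Ls(\theta)\|=\O(1)$. Moreover, if $\|\wh M-M(\theta)\|\le(1-\delta)/2$, then $\Phi(\theta,\mu,\wh M)$ is defined for every $\mu$, and
\[
\|\Phi(\theta,\mu,\wh M)-\nabla\Ls(\theta)\|=\O\big(\|\mu-\mu^*(\theta)\|+\|\wh M-M(\theta)\|\big).
\]
\end{lemma}

To make $\wh M_t$ accurate, we need a lower bound on $\smin(\Delta\psi)$. Consider the increment $\psi_{s+2}-\psi_{s+1}$. If we replace $u_{s+1}$ by $u_s$, linearize $m$ in $\theta$, and ignore observation errors, it becomes
\begin{equation} \label{eq: w}
w_s=\begin{bmatrix}-\eta(u_s+g_{s+1})\\[2pt] m(\theta_s,\mu_s)-\mu_s-\eta P_s(u_s+g_s)\end{bmatrix},\qquad P_s=\partial_1m(\theta_s,\mu_s).
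\end{equation}
We take \eqref{eq: w} as the definition of $w_s$. Its two blocks are driven by different perturbations, so given $\F_s$ it is exactly a nondegenerate Gaussian in $\R^{2d}$. This gives the only probabilistic step of the proof.

For $\eta\le1$, fix a set $V$ of at most $(3/\eta)^{2d}$ unit vectors in $\R^{2d}$ such that every unit vector is within distance $\eta$ of $V$ \citep[Corollary~4.2.13]{Vershynin2018}.

\begin{lemma} \label{lem: small ball}
Suppose \eqref{eq: params} holds with $K\ge100d$. With probability at least $1-\gamma$, both of the following hold:
\begin{itemize}
\item[(a)] $\|g_t\|\le\sigma\sqrt H\le1$ for all $t\le T$;
\item[(b)] for all $2H\le t\le T$ and $v\in V$, there is an even $s\in[t-H,t-2]$ with $|v^\top w_s|\ge\alpha\eta\sigma$.
\end{itemize}
\end{lemma}

The rest is a deterministic induction. Accurate past gradients make $w_s$ close to the true increment, so the window is well conditioned, and so the next gradient is accurate too.

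\begin{lemma} \label{lem: accuracy}
Suppose \eqref{eq: params} holds with $K$ sufficiently large in terms of the problem constants. On the event of Lemma~\ref{lem: small ball},
\[
\|u_t-\nabla\Ls(\theta_t)\|\le\alpha\sigma/8\qquad\text{for all }2H\le t\le T.
\]
\end{lemma}

The usual descent inequality then gives the bound $\O(1/(\eta T)+H\sigma^2)$, and Theorem~\ref{thm: main} follows. Complete proofs are in Appendix~\ref{app: proofs}.

\section{CONCLUSION}
The convergence of Stateful PerfGD follows from one anti-concentration bound and one induction, with a better rate than was previously proved. Gaussianity of the data enters only in Lemma~\ref{lem: plug in}. The proof therefore covers every smooth family for which $\int\|\nabla_\mu p\|\,dz$ and $\int\|\nabla_\mu^2p\|\,dz$ are bounded uniformly in $\mu$.

\subsection{Future Work}
We do not claim that the exponent $1/2$ is optimal. Our descent step treats $g_t$ as a worst-case error and ignores that it has mean zero. It would also be useful to replace Assumption~\ref{a: smin} by a controllability condition, under which the noise may need several steps to reach every direction of the state.

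\appendix
\section{PROOFS FOR \S\ref{sec: theory}} \label{app: proofs}

\subsection{Stability of the Gradient Formula}

\begin{proof}[Proof of Lemma~\ref{lem: plug in}]
Write $M(\theta)=[P,Q]$ and $\wh M=[\wh P,\wh Q]$. By the implicit function theorem applied to $\mu^*=m(\theta,\mu^*)$, the Jacobian $J$ of $\mu^*$ exists and satisfies $J=P+QJ$. Hence $J=(I-Q)^{-1}P$ and $\|J\|\le B/(1-\delta)$. The chain rule gives
\[
\nabla\Ls(\theta)=\nabla_\theta F(\theta,\mu^*(\theta))+J^\top\nabla_\mu F(\theta,\mu^*(\theta)).
\]
The Gaussian integrals $\int\|\nabla_\mu p\|\,dz$ and $\int\|\nabla_\mu^2p\|\,dz$ are finite and do not depend on $\mu$. By Assumption~\ref{a: loss}, the functions $\nabla_\theta F=\int(\nabla_\theta\ell)\,p\,dz$ and $\nabla_\mu F=\int\ell\,\nabla_\mu p\,dz$ therefore have norm $\O(1)$ and are $\O(1)$-Lipschitz in $\mu$. This proves the first claim.

For the second, it remains to compare $\wh J=(I-\wh Q)^{-1}\wh P$ with $J$. Since $\|\wh Q\|\le(1+\delta)/2$, the inverse exists and has norm at most $2/(1-\delta)$. Thus
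\[
\wh J-J=(I-\wh Q)^{-1}\big((\wh P-P)+(\wh Q-Q)J\big)
\]
has norm $\O(\|\wh M-M(\theta)\|)$.
\end{proof}

\subsection{The Good Event}

\begin{proof}[Proof of Lemma~\ref{lem: small ball}]
We have $\E\exp(\|g_t\|^2/(4\sigma^2))=2^{d/2}$. By Markov's inequality, (a) fails at a given $t$ with probability at most $2^{d/2}e^{-H/4}$.

For (b), fix $t$ and $v$. Given $\F_s$, the vector $w_s$ is Gaussian with covariance
\[
\eta^2\sigma^2\begin{bmatrix}I&0\\0&P_sP_s^\top\end{bmatrix}\succeq(\alpha\eta\sigma)^2I,
\]
by Assumption~\ref{a: smin}. The conditional density of $v^\top w_s$ is then at most $1/(\sqrt{2\pi}\,\alpha\eta\sigma)$, so
\[
\mathbb P\big(|v^\top w_s|<\alpha\eta\sigma\mid\F_s\big)\le\sqrt{2/\pi}<4/5.
\]
By \eqref{eq: params}, $\eta\le1/K\le1/3$ and $H\ge K\ge4$. Hence $[t-H,t-2]$ contains at least $H/4$ even integers. Each $w_s$ is $\F_{s+2}$-measurable, so by successive conditioning all of them fail with probability at most $(4/5)^{H/4}\le e^{-H/20}$. A union bound over $t$ and $v$ leaves a total failure probability of at most
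\[
T\big(2^{d/2}+(3/\eta)^{2d}\big)e^{-H/20}\le T\eta^{-5d}\,(\gamma\eta/T)^{5d}\le\gamma. \qedhere
\]
\end{proof}

\subsection{Accuracy and Convergence}

\begin{proof}[Proof of Lemma~\ref{lem: accuracy}]
In this proof, no implied constant depends on $K$ or $t$, so one choice of $K$ serves for every step of the induction. By \eqref{eq: params}, for large $K$ we have
\[
\e\le\eta^2,\qquad\sigma\le1,\qquad\eta\le\sigma/K,\qquad\delta^{H-1}\le\eta.
\]
Fix $t\in[2H,T]$ and assume the claim at all times in $[2H,t)$; for $t=2H$ this assumes nothing. For every $s<t$ we then have $\|u_s\|\le\sup\|\nabla\Ls\|+1$ and $\|g_s\|\le1$. Hence $\|\theta_{s+1}-\theta_s\|=\O(\eta)$ by Lemma~\ref{lem: plug in}.

\medskip\noindent\textbf{Step 1: The window is close to equilibrium.}
Let $a_s=\|\mu_s-\mu_{s-1}\|$. Assumptions~\ref{a: lip} and~\ref{a: contraction} give $a_{s+1}\le\delta a_s+\O(\eta)$ for $1\le s<t$. Therefore $a_s\le D\delta^{s-1}+\O(\eta)=\O(\eta)$ for $H\le s\le t$, and so
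\begin{equation} \label{eq: increments}
\|\psi_{s+1}-\psi_s\|=\O(\eta)\qquad(t-H\le s<t).
\end{equation}
Write $\mu^*=\mu^*(\theta_t)$ and $\psi^*=(\theta_t,\mu^*)$. By contraction, $\|\mu_t-\mu^*\|\le\delta\|\mu_{t-1}-\mu^*\|$. The triangle inequality then gives $\|\mu_{t-1}-\mu^*\|\le a_t/(1-\delta)=\O(\eta)$. Together with \eqref{eq: increments}, this yields
\begin{equation} \label{eq: close}
\|\hmu_t-\mu^*\|=\O(\eta),\qquad\|\psi_s-\psi^*\|=\O(H\eta)\qquad(t-H\le s\le t).
\end{equation}

\medskip\noindent\textbf{Step 2: The window moves in every direction.}
Let $s\in[t-H,t-2]$ be even. If $s<2H$, then $u_s=u_{s+1}=0$. Otherwise the inductive hypothesis applies at both $s$ and $s+1$. In either case,
\[
\|u_{s+1}-u_s\|\le\alpha\sigma/4+L\|\theta_{s+1}-\theta_s\|=\alpha\sigma/4+\O(\eta).
\]
The first block of $\psi_{s+2}-\psi_{s+1}-w_s$ is $-\eta(u_{s+1}-u_s)$. Up to an error of norm $2\e$, the second block is
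\[
m(\theta_{s+1},\mu_s)-m(\theta_s,\mu_s)-P_s(\theta_{s+1}-\theta_s),
\]
which is $\O(\eta^2)$ by Taylor's theorem. Hence
\begin{equation} \label{eq: approx}
\|\psi_{s+2}-\psi_{s+1}-w_s\|\le\alpha\eta\sigma/4+\O(\eta^2).
\end{equation}
Now let $x\in\R^{2d}$ be any unit vector. Choose $v\in V$ with $\|x-v\|\le\eta$, and take the $s$ given by Lemma~\ref{lem: small ball}(b). By \eqref{eq: increments} and \eqref{eq: approx},
\[
|x^\top(\psi_{s+2}-\psi_{s+1})|\ \ge\ |v^\top w_s|-\alpha\eta\sigma/4-\O(\eta^2)\ \ge\ \alpha\eta\sigma/2
\]
for large $K$, because $\eta\le\sigma/K$. So at least one of $x^\top(\psi_{s+1}-\psi_t)$ and $x^\top(\psi_{s+2}-\psi_t)$ has absolute value at least $\alpha\eta\sigma/4$. Each of these is zero or an entry of $x^\top\Delta\psi$. As $x$ was arbitrary, $\Delta\psi$ has full row rank and
\begin{equation} \label{eq: pinv}
\|(\Delta\psi)^\dagger\|\le4/(\alpha\eta\sigma).
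\end{equation}

\medskip\noindent\textbf{Step 3: The new estimate is accurate.}
Let $M=M(\theta_t)$, the Jacobian of $m$ at $\psi^*$. By Assumptions~\ref{a: contraction} and~\ref{a: error}, $\|\hmu_s-m(\psi_s)\|\le2\e$. Taylor's theorem and \eqref{eq: close} then give
\[
\hmu_s=\mu^*+M(\psi_s-\psi^*)+\O(H^2\eta^2)\qquad(t-H\le s\le t).
\]
Thus each of the $H$ columns of $\Delta\mu-M\Delta\psi$ has norm $\O(H^2\eta^2)$. Since $(\Delta\psi)(\Delta\psi)^\dagger=I$, it follows from \eqref{eq: pinv} and \eqref{eq: params} that
\[
\|\wh M_t-M\|=\|(\Delta\mu-M\Delta\psi)(\Delta\psi)^\dagger\|=\O(H^{5/2}\eta/\sigma)=\O(\sigma/K).
\]
For large $K$ this is at most $(1-\delta)/2$. Lemma~\ref{lem: plug in} and \eqref{eq: close} now give
\[
\|u_t-\nabla\Ls(\theta_t)\|=\O(\eta+\sigma/K)=\O(\sigma/K),
\]
which is at most $\alpha\sigma/8$ for large $K$.
\end{proof}

From here on, $K\ge\max\{100d,L\}$ is fixed so that Lemma~\ref{lem: accuracy} holds. The last step is the standard descent inequality with squared gradient errors, as used for example in \citet[Proposition~3]{Hamaguchi2026}.

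\begin{proof}[Proof of Theorem~\ref{thm: main}]
Since $\eta\ge\max\{T^{-1/2},\e^{1/2}\}$, the stated parameters satisfy all of \eqref{eq: params}, except possibly $H\sigma^2\le1$. We show that with probability at least $1-\gamma$,
\begin{equation} \label{eq: general}
\min_{1\le t\le T}\|\nabla\Ls(\theta_t)\|^2=\O\Big(\frac1{\eta T}+H\sigma^2\Big).
\end{equation}
The left side is always $\O(1)$, so we may assume $H\sigma^2\le1$ and $\eta T\ge4$. Then \eqref{eq: params} holds, and $T\ge4/\eta\ge4H$.

Work on the event of Lemma~\ref{lem: small ball}. For $2H\le t\le T$, write $\nabla_t=\nabla\Ls(\theta_t)$ and $e_t=u_t+g_t-\nabla_t$. Lemmas~\ref{lem: small ball}(a) and~\ref{lem: accuracy} give $\|e_t\|\le2\sigma\sqrt H$. Since $\Ls$ is $L$-smooth and $\eta L\le1$,
\[
\Ls(\theta_{t+1})-\Ls(\theta_t)\le-\eta\nabla_t^\top(\nabla_t+e_t)+\frac\eta2\|\nabla_t+e_t\|^2=\frac\eta2\big(\|e_t\|^2-\|\nabla_t\|^2\big).
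\]
There are at least $T/2$ such $t$. Summing over them and using $|\Ls|\le\lmax$, we get
\[
\min_{2H\le t\le T}\|\nabla_t\|^2\le\frac{8\lmax}{\eta T}+4H\sigma^2,
\]
which proves \eqref{eq: general}. Finally, $1/(\eta T)\le\rho^{1/2}$ and $H\sigma^2\le8KH^{7/2}\rho^{1/2}$. This is the first bound of the theorem. The second follows because the gradient is bounded and $\min\{1,\rho^{1/2}\}\le\rho^{1/5}$.
\end{proof}

The proof also covers the tuning of \citet{Izzo2021b}, namely $H=\Theta(\log^4(T/\gamma))$, $\sigma=\Theta(H\log^{8/5}(1/\rho)\,\rho^{1/5})$ and $\eta=(\rho/\sigma)^{1/2}$. For these values $H^{5/2}\eta/\sigma^2=\O(\log^{-4}(1/\rho))$. So \eqref{eq: params} holds in their regime, where $\gamma$ is fixed, $\rho\to0$, and $T$ is at most polynomial in $1/\rho$. The bound \eqref{eq: general} is then $\tO(T^{-2/5}+\e^{2/5})$.

\section{THE INDEX IN ASSUMPTION~\ref{a: smin}} \label{app: index}
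This appendix is not used in the proof of Theorem~\ref{thm: main}. It shows that a lower bound on $\partial_2m$ cannot replace the one on $\partial_1m$. If $\theta$ does not move the state, then arbitrarily small observation errors can imitate a slow reaction to $\theta$. The errors below are adversarial, which Assumption~\ref{a: error} allows.

\begin{proposition}
There is a problem with bounded states that satisfies the assumptions with $\smin(\partial_2m)\ge1/2$ in place of Assumption~\ref{a: smin}, and has the following property. For all $T\ge2$, all $\e,\eta,\sigma>0$ and all $H\ge2d$, there are estimates $\hmu_t$ with error at most $\e$ for which, with probability at least $1-2/T$,
\[
\min_{1\le t\le T}\|\nabla\Ls(\theta_t)\|^2\ge T^{-1/10}/(4e).
\]
With $\e=1/T$, this rules out the bound $\tO(T^{-1/5}+\e^{1/5})$.
\end{proposition}

\begin{proof}
Take $d=40$, $\Sigma=I$, $m(\theta,\mu)=\mu/2$, $\mu_0=\theta_1=0$ and $\ell(z;\theta)=\sum_i\sin(\theta[i]-z[i])$, where $[i]$ denotes the $i$th coordinate. Then $\mu_t=0$ for all $t$, and
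\[
F(\theta,\mu)=e^{-1/2}\sum_i\sin(\theta[i]-\mu[i]),\qquad\|\nabla\Ls(\theta)\|^2=e^{-1}\sum_i\cos^2\theta[i].
\]
Let $W_t=-\eta\sum_{s<t}g_s$, and define $\nu_0=0$ and $\nu_t=\kappa W_t+(1-\kappa)\nu_{t-1}$ for some $\kappa\in(0,1)$. Set $\hmu_t=\nu_t$ if $\|\nu_t\|\le\e$, and $\hmu_t=0$ otherwise. Since $\|\nu_t\|\le\kappa\sum_{s\le t}\|W_s\|$, we can take $\kappa$ so small that the event $A=\{\hmu_t=\nu_t\text{ for all }t\le T\}$ has probability at least $1-1/T$.

For $2H\le t\le T$, the $2d+1$ points $(\nu_s,\nu_{s-1})$ with $t-2d\le s\le t$ are almost surely affinely independent. Indeed, $(\nu_{t-2d-1},\ldots,\nu_t)$ has a density, and the relevant determinant is a polynomial that is nonzero at $(0,0,b_1,0,b_2,0,\ldots,b_d,0)$ for any basis $b_1,\ldots,b_d$ of $\R^d$. By an invertible linear change of variables, the points $(W_s,\nu_{s-1})$ are affinely independent too.

We claim that almost surely on $A$, $\theta_t=W_t$ for all $t\le T$. This is clear for $t\le2H$. If it holds up to some $t\ge2H$, then $\Delta\psi$ has full row rank and $\Delta\mu=[\kappa I,(1-\kappa)I]\,\Delta\psi$. Hence $\wh M_t=[\kappa I,(1-\kappa)I]$ and $u_t=\nabla_\theta F+\nabla_\mu F=0$, so $\theta_{t+1}=W_{t+1}$.

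Finally, let $\xi$ be a centered Gaussian and $0<r\le1/2$. Within $[k\pi,(k+1)\pi]$, $k\ge0$, the set where $|\cos|\le r$ is an interval of length $2\arcsin r\le2r\pi/3$, lying to the right of $[k\pi,k\pi+\pi/3]$. The density of $\xi$ is symmetric and decreases on $[0,\infty)$, so $\mathbb P(|\cos\xi|\le r)\le2r$. This also holds for $\xi=0$. Take $r=T^{-1/20}/2$. The coordinates of $W_t$ are independent. So, outside an event of probability $T(2r)^{40}=1/T$, every $W_t$ with $t\le T$ has a coordinate with $|\cos W_t[i]|>r$, and then $\|\nabla\Ls(W_t)\|^2\ge r^2/e$.
\end{proof}

\end{document}
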